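# Convergence and Diversity: Learning Rates in Multi-Agent Q-Learning on Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On an Erdős–Rényi network of expected degree $d$, the known general guarantees for multi-agent Q-Learning require an exploration rate $T$ of order $d$. We ask whether agents can explore less if they learn at different speeds. Suppose that the game on each edge, averaged over the two roles, has a unique correlated equilibrium, and that it has full support. We show that if agents draw their learning rates independently from an explicit distribution, then unmodified Q-Learning converges from every initial condition already at $T=O(\sqrt d)$. The ratio of the fastest to the slowest rate is $\exp(O(\log^2(d/T)))$. For the Network Sato and Network Shapley games we prove a matching lower bound. There, the least ratio that gives convergence at all exploration rates above $T$ is $\exp(\Theta(\log^2(d/T)))$.

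## 1 Introduction

Independent learners often cycle instead of reaching an equilibrium. Exploration suppresses the cycles, but it also moves the learned strategies away from Nash Equilibrium. Leonte, Hussain, Huser, Belardinelli and Paccagnan (2025) quantify this trade-off on random networks. Their sufficient exploration rate is proportional to the expected degree, and they conclude that a designer should keep the network sparse.

Their model has another parameter, the learning rate $\alpha_k$ of each agent. They take these rates to be equal, so that they only fix the unit of time. This leaves a question:

> *Can unequal learning rates replace exploration, and how unequal must they be?*

**Model.** We keep the setting of Leonte et al. The network is Erdős–Rényi, every edge carries the same bimatrix game $(A,B)$, and the roles on each edge are assigned at random. All agents run Boltzmann Q-Learning on expected rewards, with a common exploration rate $T$ and constant learning rates.

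**Contributions.** Theorem 1 shows that unequal rates lower the sufficient exploration rate from order $d$ to order $\sqrt d$ on an open set of games. Convergence is global and in the last iterate, for both the discrete algorithm and its continuous-time limit. The rates do not depend on the realised network.

Theorem 2 is a converse for cyclic games, which include the Sato and Shapley games simulated by Leonte et al. It constructs a periodic orbit for every choice of rates that are insufficiently spread, even rates tailored to the network. Together the theorems determine the necessary spread up to a constant in the exponent (Corollary 1). All proofs are in the Appendix.

### 1.1 Related Work

Hussain et al. (2024) and Leonte et al. (2025) prove convergence when exploration makes the regularised game monotone. Wang (2026) finds the optimal constant in a contraction condition for logit systems. For cyclic games all of these conditions need $T$ of order $d$. By Theorem 2, so does any condition that is valid for equal rates.

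The stabilising effect of unequal speeds is an old idea, found for linear systems in Fisher and Fuller (1958). Closest to our work are Leslie and Collins (2003, 2005). They give players vanishing step sizes whose ratios diverge, and obtain convergence in examples such as Shapley's two-player game. Masuda (2008) shows that unequal adaptation rates suppress oscillations in replicator dynamics with cyclic competition. We use fixed rates shared by many agents, and determine how far apart they must be.

Our upper bound telescopes over timescales. This idea comes from the swap-regret algorithms of Peng and Rubinstein (2024) and Dagan et al. (2024), where one player mixes restarted learners uniformly and obtains an approximate, time-averaged guarantee. Here each agent has a single timescale, and geometrically shrinking groups of agents give exact convergence. Lemma 1 is a form of the duality of Nau and McCardle (1990) and Myerson (1997), as used by Viossat (2008). The orbits of Theorem 2 are relatives of the Shapley polygon (Gaunersdorfer and Hofbauer, 1995; Benaïm et al., 2009).

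## 2 Background

**Game Model.** Each of $N$ agents chooses a strategy $x_k$ in the simplex $\Delta\subset\mathbb R^n$. Each pair of agents is joined independently with probability $p$, and $d=Np$. On each edge an independent fair coin sets $(A^{kl},A^{lk})$ to $(A,B)$ or $(B,A)$. The reward vector of agent $k$ is $r_k(x)=\sum_{l\sim k}A^{kl}x_l$.

Subtracting a constant from a column of $A$ or $B$ does not affect play. We therefore assume that all columns lie in $H=\{v:\sum_i v_i=0\}$. The *mean game* is the symmetric two-player game with matrix $M=(A+B)/2$. We define the $Nn\times Nn$ matrix $E$ by
$$r_k(x)=d\,M\bar x+(Ex)_k,\qquad \bar x=\frac1N\sum_l x_l .$$

**Solution Concepts.** Let $\sigma(z)_i=e^{z_i}/\sum_je^{z_j}$. A *Quantal Response Equilibrium* (QRE) satisfies $x_k=\sigma(r_k(x)/T)$ for all $k$. For an $n\times n$ matrix $\mu$, put
$$h_{ij}(\mu)=\sum_m\mu_{im}(M_{im}-M_{jm}).$$
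A probability distribution $\mu$ on pairs of actions is a *correlated equilibrium* of the mean game if $h_{ij}(\mu)\ge0$ and $h_{ij}(\mu^\top)\ge0$ for all $i\ne j$.

**Q-Learning Dynamics.** Agent $k$ holds $Q_k\in H$ and plays $x_k=\sigma(Q_k/T)$. The algorithm and its continuous-time limit are
$$Q_k(t+1)=(1-\alpha_k)Q_k(t)+\alpha_kr_k(x(t)),\tag{QL}$$
$$\dot Q_k=\alpha_k\,(r_k(x)-Q_k).\tag{QLD}$$
In strategy coordinates, (QLD) is the equation of Leonte et al. with the right-hand side of agent $k$ multiplied by $\alpha_k/T$. We say that the dynamics *converge* if one QRE attracts every initial condition. That QRE is then unique. The *spread* of the rates is $R=\max_k\alpha_k/\min_k\alpha_k$.

**Additional Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Positive constants $c,C$ depend only on $(A,B)$ and may change between lines.

## 3 Convergence of Q-Learning with Unequal Rates

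We first give a sufficient condition on a fixed network, and then verify it on random networks.

**Assumption 1.** The mean game has exactly one correlated equilibrium, and it has full support.

This holds for every symmetric zero-sum game whose equilibrium is unique and fully mixed (Forges, 1990). It survives small changes of the payoffs (Nitzan, 2005; Viossat, 2008). It also holds for the games of Section 4, which can be far from zero-sum.

**Lemma 1.** *Under Assumption 1, $M$ is invertible on $H$ and $M\pi=0$ for a fully mixed $\pi\in\Delta$. There are $\kappa\in(0,1)$ and a stochastic matrix $\Pi$ with $\pi^\top\Pi=\pi^\top$ such that $\Omega=I-\kappa\Pi$ satisfies*
$$v^\top\Omega Mv=0\quad\text{for all }v\in H .$$

Put $\theta=(1+\kappa)/2$, and let $z^\circ\in H$ satisfy $\sigma(z^\circ)=\pi$. For a QRE $x^*$, write $z_k^*=r_k(x^*)/T$ and $\delta_k=\min\{1,|z_k^*-z^\circ|\}$.

**Definition 1 (Ladder).** A *ladder* with ratio $\rho>1$ divides the agents into nonempty rungs $j=0,\dots,J$ of sizes $N_j$. Agents on rung $j$ use the rate $\rho^{\,j-J-1}$.

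**Lemma 2.** *Under Assumption 1 there is $\eta\in(0,1)$, depending only on $M$, with the following property. Let $g\ge\max\{1,d/T\}$, let $x^*$ be a QRE, and let the rates form a ladder. Suppose that*

1. *$N_{j+1}\ge\theta N_j$ for $j<J$, $\;N_J\le\eta N/g^2$, and $\rho\ge g^2/\eta$;*
2. *$\|E\|\le\eta T$;*
3. *the average of $\delta_k$ over each rung is at most $\eta$.*

*Then (QL) and (QLD) converge to $x^*$.*

**Discussion.** A zero-sum mean game satisfies the identity of Lemma 1 with $\Omega=I$. The extra term $\kappa\Pi$ spoils the usual Lyapunov argument. We bound the damage at each agent by $\kappa$ times the dissipation of a much faster agent. Each rung then pays for the rung below it, and the top rung is too small to matter.

**Lemma 3.** *If $d\ge\log N$, then $\|E\|\le C\sqrt d$ with probability at least $1-1/N$.*

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon>0$. There is $K=K(A,B,\epsilon)$ such that the following holds whenever $d\ge\log N$ and*
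$$K\sqrt d\le T\le d/K .$$
*There is a distribution of learning rates, depending only on $M$ and $d/T$, whose support has spread at most $\exp(K\log^2(d/T))$. If the agents draw their rates independently from it, then with probability at least $1-\epsilon$ both (QL) and (QLD) converge, and the limit satisfies*
$$\frac1N\sum_k|x_k^*-\pi|\le C\Big(\frac Td+\frac{\sqrt d}T\Big).$$
*If $A$ and $B$ have constant row sums, the same rates give convergence at every exploration rate $T'\ge T$.*

**Implications.** At a QRE, no agent can gain more than $T\log n$ by deviating, while payoffs range over a scale of order $d$. At $T=K\sqrt d$ the relative gain is $O(d^{-1/2})$. So for these games the guarantee on the learned equilibrium improves as the network becomes denser.

## 4 The Network Sato and Shapley Games

Index three actions by $\mathbb Z/3$, and let $(Sv)_i=v_{i-1}$.

**Definition 2 (Cyclic game).** The game $(A,B)$ is *cyclic* if $A$ and $B$ are $3\times3$ circulant matrices and, up to relabelling actions and adding a constant to all entries,
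$$M=aS-bS^{-1},\qquad 0<a<b .$$

The Network Sato game has $(a,b)=(1-\bar\epsilon,1+\bar\epsilon)$, where $\bar\epsilon=(\epsilon_X+\epsilon_Y)/2$. It is cyclic for $0<\bar\epsilon<1$. The Network Shapley game has $(a,b)=(\beta/2,\,1/2-\beta)$ and is cyclic for $0<\beta<1/3$. The parameters simulated by Leonte et al. give $(0.9,1.1)$ and $(0.1,0.3)$. Every cyclic game satisfies Assumption 1 (Appendix A).

**Theorem 2.** *For every cyclic game there is $K$ with the following property. Take any network and any learning rates, let $R$ be their spread, and put*
$$T_R=d\,\exp\big(-K(1+\sqrt{\log R})\big).$$
*If $\|E\|\le T_R$, then (QLD) has a non-constant periodic orbit at some exploration rate $T\ge T_R$.*

Let $R^*(T)$ be the infimum of the spreads of those rate vectors for which (QLD) converges at every exploration rate $T'\ge T$.

**Corollary 1.** *For every cyclic game there is $K$ such that, if $d\ge\log N$, then with probability at least $1-1/N$,*
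$$\frac1K\log^2\frac dT\;\le\;\log R^*(T)\;\le\;K\log^2\frac dT\qquad\text{for all }K\sqrt d\le T\le \frac dK .$$

In particular, a spread polynomial in $d$ leaves the threshold at $d^{1-o(1)}$. A spread of $d^{O(\log d)}$ lowers it to $O(\sqrt d)$.

*Remark.* A heuristic explains the two logarithms. An oscillation of frequency $f$ drives agents with rates as low as $fT/d$ to nearly pure strategies. Those with rates below $f$ respond late and sustain it, unless a comparable number of agents are faster. So the population may shrink by only a constant factor each time the rate grows by a power of $d/T$. It must shrink about $\log(d/T)$ times before the fastest group is harmless.

## 5 Conclusion

Unequal learning rates can do much of the work of exploration. Under Assumption 1 they give global convergence at exploration rates of order $\sqrt d$. In cyclic games the necessary spread is quasi-polynomial in $d/T$, so the price is that some agents learn very slowly.

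**Future Work.** We do not know whether other rates can go below $\sqrt d$, or whether full support can be dropped from Assumption 1. Our lower bound concerns (QLD) in cyclic games, and its sharp constant is open. Sampled rewards and convergence times also remain to be studied.

# Appendix

- Appendix A proves Lemmas 1 and 3, and checks Assumption 1 for cyclic games.
- Appendix B proves Lemma 2 and Theorem 1.
- Appendix C proves Theorem 2 and Corollary 1.

## A Correlated Equilibria and Matrix Norms

**Proof of Lemma 1.** The mean game has a symmetric Nash Equilibrium $\pi$, so its unique correlated equilibrium is $\pi\pi^\top$. Thus $\pi$ is fully mixed, and $M\pi$ is a constant vector in $H$, hence zero. If $Mv=0$ for some nonzero $v\in H$, then $\pi+tv$ is another symmetric equilibrium for small $t$. So $M$ is invertible on $H$.

No symmetric matrix $\mu$ has $h(\mu)\ge0$ and $h(\mu)\ne0$. Otherwise, since $h(\pi\pi^\top)=0$, normalising $\pi\pi^\top+t\mu$ for small $t>0$ would give a second correlated equilibrium. Stiemke's lemma says that a subspace meeting the nonnegative orthant only at $0$ is orthogonal to a strictly positive vector. Hence there are $\ell_{ij}>0$, for $i\neq j$, with $\sum\ell_{ij}h_{ij}(\mu)=0$ for all symmetric $\mu$.

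Define $(\mathcal Ly)_i=\sum_{j\ne i}\ell_{ij}(y_i-y_j)$. Then
$$\sum_{i\ne j}\ell_{ij}h_{ij}(\mu)=\sum_{i,m}\mu_{im}(\mathcal LM)_{im},\tag{1}$$
so $\mathcal LM$ is antisymmetric. From $\mathcal LM\pi=0$ we get $\pi^\top\mathcal LM=0$. Thus $\pi^\top\mathcal L$ vanishes on $H$ and on $\mathbf 1$, so it is zero.

Scale $\ell$ so that $I-\mathcal L$ has positive entries. For $\kappa<1$ close to $1$, the matrix
$$\Pi=\big(I-\mathcal L-(1-\kappa)\mathbf 1\pi^\top\big)/\kappa$$
is stochastic and preserves $\pi$. Finally, $v^\top\Omega=v^\top\mathcal L$ for $v\in H$. ∎

**Cyclic games satisfy Assumption 1.** Take $\ell_{i,i+1}=b$ and $\ell_{i,i-1}=a$. Then $\mathcal LM=(a^2+ab+b^2)(S-S^{-1})$ is antisymmetric. If $\mu$ is a correlated equilibrium, (1) applied to $\mu+\mu^\top$ gives $h(\mu)=h(\mu^\top)=0$. Every row and column of $\mu$ therefore lies in $\ker M=\mathbb R\mathbf 1$, so $\mu$ is uniform. ∎

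**Proof of Lemma 3.** We use the following result of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $X$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centred and bounded by $1$. If the variances in each row sum to at most $d$, then
$$\mathbb P(\|X\|\ge C\sqrt d+t)\le me^{-ct^2},$$
with universal constants.

Let $G$ be the adjacency matrix. For each edge with $k<l$, let $U_{kl}=1$ if $k$ holds $A$ and $U_{kl}=-1$ otherwise. Let all other entries of $U$ vanish. Then
$$E=(G-\mathbb EG-pI)\otimes M+(U-U^\top)\otimes\tfrac12(A-B).$$
Apply the bound to $G-\mathbb EG$ and to $\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}$, with $t=C\sqrt{\log N}$. ∎

## B Proofs of Lemma 2 and Theorem 1

We prove a dissipation inequality for one agent and then sum it along the ladder.

For functions of time, write $f\preceq f'$ if $\sup_t\int_0^t(f-f')<\infty$. In discrete time, integrals are sums and $\dot z$ means $z(t+1)-z(t)$. Call $z$ a *filter* of $y$ at rate $\alpha\le1$ if $\dot z=\alpha(y-z)$. In either time model, the derivative of $|z|^2$ is at most $\alpha(|y|^2-|z|^2)$. Hence
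$$|z|^2\preceq|y|^2,\qquad |y-z|^2\preceq4|y|^2.\tag{2}$$

Define
$$\Phi(z)=\log\sum_i\pi_ie^{z_i}-\pi^\top z,\qquad \phi(z)=\nabla\Phi(z)=\sigma(z^\circ+z)-\pi .$$
The function $\Phi$ is convex with minimum $\Phi(0)=0$, and $\phi$ is $1$-Lipschitz. Consequently $|\phi|^2\le2\Phi$. The Hessian of $\Phi$ is positive definite on $H$. For $z,\xi\in H$ and $0<\gamma\le1$, these facts give
$$c\min\{|z|,|z|^2\}\le\Phi(z)\le|z|^2,\tag{3}$$
$$|\Phi(z+\xi)-\Phi(z)|\le|\phi(z)||\xi|+\tfrac12|\xi|^2\le\gamma\Phi(z)+|\xi|^2/\gamma.\tag{4}$$

Jensen's inequality and $\pi^\top\Pi=\pi^\top$ give $\Phi(\Pi z')\le\Phi(z')$. Convexity then gives $\langle\phi(z),\Pi z'-z\rangle\le\Phi(z')-\Phi(z)$ and $\langle\phi(z),z\rangle\ge\Phi(z)$. Therefore
$$\langle\phi(z),z-\kappa\Pi z'\rangle\ge\Phi(z)-\kappa\Phi(z').\tag{5}$$

Finally, put $\phi_k(z)=\sigma(z_k^*+z)-\sigma(z_k^*)$. Since $\sigma$ and its first two derivatives are bounded,
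$$|\phi_k(z)-\phi(z)|\le C\delta_k\min\{1,|z|\}.\tag{6}$$

**Lemma 4.** *Let $y$ be bounded and $H$-valued. Let $z,z'$ be $H$-valued filters of $y$ at rates $\alpha$ and $\rho\alpha\le1$. Then*
$$\langle\phi_k(z),\Omega y\rangle\succeq(1-C\delta_k)\Phi(z)-(\kappa+C\delta_k)\Phi(z')-C|y|^2/\rho .$$

*Proof.* Let $\psi=\phi(z)-\Omega^\top\phi_k(z)$, so that
$$\langle\phi_k(z),\Omega y\rangle=\langle\phi(z),y-z\rangle-\langle\psi,y-z'\rangle+\big[\langle\phi(z),z\rangle-\langle\psi,z'\rangle\big].$$

In continuous time the first term is the derivative of $\Phi(z)/\alpha$. In discrete time it is at least this derivative minus $\frac\alpha2|y-z|^2$. Since $\alpha\le1/\rho$, (2) shows that it is $\succeq-2|y|^2/\rho$.

For the second term, $y-z'=\dot z'/(\rho\alpha)$ and $|\dot\psi|\le C\alpha|y-z|$. Integration by parts and (2) give
$$\langle\psi,y-z'\rangle\preceq\frac C\rho|y-z||z'|\preceq\frac C\rho|y|^2 .$$
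In discrete time, summation by parts gives the same bound with $z'$ advanced by one step.

For the bracket, write $\psi=\kappa\Pi^\top\phi(z)+\Omega^\top(\phi(z)-\phi_k(z))$. By (5) and (6), the bracket is at least
$$\Phi(z)-\kappa\Phi(z')-C\delta_k\min\{1,|z|\}\,|z'| .$$
By (3), $\min\{1,|z|\}|z'|\le C(\Phi(z)+\Phi(z'))$. ∎

**Proof of Lemma 2.** All constants in this proof depend only on $M$, and not on $\eta$. Every trajectory is bounded, because rewards are bounded. Put
$$z_k=Q_k/T-z_k^*,\qquad s_k=x_k-x_k^*=\phi_k(z_k).$$
Then $z_k$ is a filter of $y_k=u+e_k$, where $u=(d/T)M\bar s$ and $e=Es/T$. We have $N|u|^2\le Cg^2|s|^2$ and $|e|\le\eta|s|$. By Lemma 1 the contribution of $u$ to the next sum vanishes, so
$$\sum_k\langle s_k,\Omega y_k\rangle\le C\eta|s|^2.\tag{7}$$

For $0\le j\le J+1$, let $\zeta_j$ be a filter of $u$ at rate $\rho^{\,j-J-1}$. For $k$ on rung $j$, let $z_k'$ be a filter of $y_k$ at rate $\rho\alpha_k$. Both $z_k-\zeta_j$ and $z_k'-\zeta_{j+1}$ are filters of $e_k$, so their squared norms are $\preceq|e_k|^2$.

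Fix $\gamma>0$ with $\kappa+2\gamma\le\theta(1-3\gamma)$. Lemma 4 and (4) give
$$\langle s_k,\Omega y_k\rangle\succeq(1-\gamma-C\delta_k)\Phi(\zeta_j)-(\kappa+\gamma+C\delta_k)\Phi(\zeta_{j+1})-C|e_k|^2-C|y_k|^2/\rho .$$
Take $\eta$ small enough that $C\eta\le\gamma$, and sum over $k$. The last two terms total at most $C\eta|s|^2$ in size. By condition 3 and (7),
$$\sum_{j=0}^JN_j\big[(1-2\gamma)\Phi(\zeta_j)-(\kappa+2\gamma)\Phi(\zeta_{j+1})\big]\preceq C\eta|s|^2 .$$

For $j<J$ we have $(\kappa+2\gamma)N_j\le(1-3\gamma)N_{j+1}$. At the top rung, $N_J\Phi(\zeta_{J+1})\preceq N_J|u|^2\le C\eta|s|^2$. Hence
$$\gamma\sum_{j=0}^JN_j\Phi(\zeta_j)\preceq C\eta|s|^2 .$$

Since $|s_k|\le2\min\{1,|z_k|\}$, (3) and (4) now give
$$|s|^2\le C\sum_k\Phi(z_k)\preceq C\sum_jN_j\Phi(\zeta_j)+C|e|^2\preceq C\eta|s|^2 .$$
For small $\eta$ this forces $\int_0^\infty|s|^2<\infty$. In discrete time, $s\to0$ follows at once. In continuous time it follows because $s$ is Lipschitz in $t$. ∎

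**Lemma 5.** *If $\varepsilon=T/d+\|E\|/T$ is sufficiently small, some QRE satisfies $\frac1N\sum_k|z_k^*-z^\circ|\le C\varepsilon$.*

*Proof.* On $\{z\in H:|z-z^\circ|\le1\}\times\Delta^N$, define $(z,x)\mapsto(z',x')$ by
$$x_k'=\sigma\big(z+(Ex)_k/T\big),\qquad \sigma(z')=\pi+\tfrac Td M^{-1}z+\sigma(z)-\bar x' .$$
Since $\frac1N\sum_k|(Ex)_k|\le\|E\|$, the last right-hand side is within $C\varepsilon$ of $\pi$. As $\sigma$ maps $H$ diffeomorphically onto the interior of $\Delta$, the point $z'\in H$ is well defined and $|z'-z^\circ|\le C\varepsilon\le1$.

Brouwer's theorem gives a fixed point. There $\bar x=\pi+(T/d)M^{-1}z$, so $z=dM\bar x/T$. Thus $x$ is a QRE with $z_k^*=z+(Ex)_k/T$, and the bound follows. ∎

**Proof of Theorem 1.** Put $g=d/T$, $\rho=g^2/\eta$ and $\theta'=(1+\theta)/2$. Let $J$ be the least integer with $(\theta')^J\le\eta/(2g^2)$. Each agent chooses rung $j\in\{0,\dots,J\}$ with probability $q_j$ proportional to $(\theta')^j$. The spread is at most $\rho^J=\exp(O(\log^2g))$.

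The hypotheses force $N\ge d\ge K^4$, so the event of Lemma 3 fails with probability at most $K^{-4}$. Fix a network in this event. For large $K$, condition 2 holds, and Lemma 5 gives a QRE with $\frac1N\sum_k\delta_k\le C/K$.

Both $N_j$ and the sum of $\delta_k$ over rung $j$ have variance at most $Nq_j$. Their means are $Nq_j$ and at most $CNq_j/K$. Moreover, $Nq_J\ge cN/g^2\ge cK^2$. Fix a small constant $\eta'$. By Chebyshev's inequality, all of these variables lie within $\eta'Nq_j$ of their means, except with probability at most
$$\sum_j\frac2{\eta'^2Nq_j}\le\frac C{K^2}.$$
Conditions 1 and 3 then hold, and Lemma 2 applies. The bound on $x^*$ follows from Lemma 5.

If $A$ and $B$ have constant row sums, these sums are zero under our normalisation. Uniform play is then a QRE at every $T'$, with all $\delta_k=0$. So Lemma 2 applies with the same $g$ at every $T'\ge T$. ∎

## C Proofs of Theorem 2 and Corollary 1

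We seek an orbit with $Q_k(t+\tau)=SQ_k(t)$. We first select a group of agents that will carry the oscillation. We then apply Schauder's theorem to a constrained response map, and show that the constraints do not bind at its fixed point.

Here $\pi$ is uniform and $A\pi=B\pi=0$. Let $L$ be a large constant depending only on the game. We write $o(1)$ for a quantity that tends to zero as $L\to\infty$, uniformly in time, the network and the rates.

### C.1 Selecting the active agents

Let $\nu(\alpha)$ be the fraction of agents with $\alpha_k\ge\alpha$.

**Lemma 6.** *There are $\alpha_-<\alpha_+$ such that $w=\nu(L^2\alpha_-)$ satisfies*
$$\frac1N\sum_{k:\ \alpha_k<L^2\alpha_-}\min\Big\{1,\frac{\alpha_k}{\alpha_-}\Big\}\le\frac wL,\qquad \nu(\alpha_+)\le\frac wL,\qquad \min\Big\{w,\frac{\alpha_-}{\alpha_+}\Big\}\ge e^{-C_L(1+\sqrt{\log R})},$$
*where $C_L$ depends only on $L$.*

*Proof.* Rescale so that $\min_k\alpha_k=1$. Put $h=h_0+\sqrt{\log R}$, with $h_0\ge2\log L$ large in terms of $L$, and put $\nu_j=\nu(e^{jh})$. Let $m\ge0$ be least with $\nu_{m+1}<\nu_m/L$. Then $\nu_{m-i}\le L^i\nu_m$ for all $i\ge0$. In particular $\nu_m\ge L^{-m}>0$, so $mh\le\log R$ and $m\le h$.

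Set $\alpha_+=e^{(m+1)h}$, and draw $\log\alpha_-$ uniformly from $[(m-2)h,(m-1)h]$. Then $w\ge\nu_m$ and $\alpha_-/\alpha_+\ge e^{-3h}$, which gives the last two claims.

An agent with $\alpha_k\ge e^{(m-3)h}$ contributes at most $(1+2\log L)/h$ to the sum, in expectation. For $i\ge1$, an agent with $e^{(m-3-i)h}\le\alpha_k<e^{(m-2-i)h}$ contributes at most $e^{-ih}$. So the first expression has expectation at most
$$L^3\nu_m\Big(\frac{1+2\log L}h+\sum_{i\ge1}(Le^{-h})^i\Big)\le\frac{\nu_m}L .$$
Some value of $\alpha_-$ therefore works. ∎

Call agent $k$ *active* if $\alpha_k\ge L^2\alpha_-$. There are $wN$ active agents.

### C.2 A class of population paths

Put $q=a/(2a+b)<1/3$. On the plane $x_0+x_1+x_2=1$, define
$$f_1(x)=(Mx)_1-(Mx)_0=b-(b-a)x_0-(a+2b)x_2,$$
$$f_2(x)=(Mx)_2-(Mx)_1=ax_1+bx_2-(a+b)x_0=(2a+b)(q-x_0)+(b-a)x_2 .$$
Let $\mathcal P$ be the convex hull of the points with $(x_0,x_2)$ equal to $(0,0)$, $(\frac23,0)$, $(q,\frac13)$ and $(0,\frac13)$. Checking these four points shows that $f_1>0$ and $x_1\ge\frac13\ge x_2$ on $\mathcal P$.

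For $\delta>0$, let $\mathcal K$ consist of the continuous paths $X:[0,1]\to\pi+H$ with
$$\operatorname{dist}(X(t),\mathcal P)\le\delta,\qquad X_0(t')\le X_0(t)+\delta\quad\text{for }t\le t'.$$
This set is closed, bounded and convex in the uniform norm. The constant path $X^\circ=(0,1,0)$ lies in its interior.

For $\lambda>0$, let $Z^\lambda$ be the $H$-valued solution of
$$\dot Z=\lambda\Big(\frac{MX}{1-e^{-\lambda}}-Z\Big),\qquad Z(1)=SZ(0).\tag{8}$$
Extending $X$ to negative times by $X(t-1)=S^{-1}X(t)$, we have
$$Z^\lambda(t)=(I-e^{-\lambda}S^{-1})^{-1}M\int_0^1\frac{\lambda e^{-\lambda v}}{1-e^{-\lambda}}\,X(t-v)\,dv.\tag{9}$$
The inverse has norm at most $1$ on $H$, so $Z^\lambda$ is uniformly bounded. Also $Z^\lambda=Z^0+O(\lambda)$ as $\lambda\to0$, where $\dot Z^0=MX$ and $Z^0(1)=SZ^0(0)$.

**Lemma 7.** *There are $\delta,c_0>0$, depending only on $(a,b)$, such that for all $X\in\mathcal K$, $\lambda>0$ and $t\in[0,1]$, the path $Z=Z^\lambda$ satisfies*
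$$f_1(X(t))\ge2c_0,\qquad Z_0(0)-Z_2(0)\ge c_0,\qquad \max\{Z_0(t)-Z_2(t),\,Z_1(t)-Z_0(t)\}\ge c_0 .$$

*Proof.* The first claim holds for small $\delta$ because $f_1>0$ on $\mathcal P$.

The integral in (9) equals $\vartheta x'+(1-\vartheta)S^{-1}x''$, where $x'$ and $x''$ are averages of $X$ over $[0,t]$ and $[t,1]$. Here $\vartheta\in[0,1]$, with $\vartheta=0$ when $t=0$. Both averages are within $\delta$ of $\mathcal P$, and $x_0''\le x_0'+\delta$. By compactness in $(x',x'',\vartheta,e^{-\lambda})$, it suffices to prove strict positivity when $\delta=0$, allowing $e^{-\lambda}\in[0,1]$.

Represent a vector $x$ by the complex number $\sum_jx_j\omega^j$, where $\omega=e^{2\pi i/3}$. Then $S$ is multiplication by $\omega$. The matrix $M$ is multiplication by $a\omega-b\bar\omega$, whose argument lies in $(60^\circ,90^\circ)$. The inverse in (9) has argument in $[-30^\circ,0^\circ]$. Their product has argument in $(30^\circ,90^\circ)$. Moreover,
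$$Z_0>Z_2\iff\arg Z\in(-60^\circ,120^\circ),\qquad Z_1>Z_0\iff\arg Z\in(60^\circ,240^\circ).$$

Points of $\mathcal P$ are represented by nonzero numbers with argument in $[30^\circ,150^\circ]$. At $t=0$ the integral therefore has argument in $[-90^\circ,30^\circ]$, which proves the second claim.

On $\mathcal P$, the argument is below, equal to or above $90^\circ$ according as $x_0$ is above, equal to or below $1/3$. In each of these three cases for $x''$, the inequality $x_0'\ge x_0''$ gives $\arg x'-\arg x''<60^\circ$. So the arguments of $x'$ and $S^{-1}x''$ lie in $[-90^\circ,150^\circ]$ and differ by less than $180^\circ$. The integral is then nonzero, with argument in the same interval. Hence $\arg Z\in(-60^\circ,240^\circ)$, which proves the third claim. ∎

### C.3 Proof of Theorem 2

**Step 1: the map.** Let $\tau_-=1/(L\alpha_+)$ and $\tau_+=1/(L\alpha_-)$. Let $\mathcal B$ be the set of continuous paths $s:[0,1]\to H^N$ with all $|s_k(t)|\le1$. Given $(s,X,\tau)\in\mathcal B\times\mathcal K\times[\tau_-,\tau_+]$, put
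$$T=d\,w\,\alpha_-\tau,\qquad\lambda_k=\alpha_k\tau .$$
Let $Q_k$ be the solution of
$$\dot Q_k=\lambda_k\big(d\,w\,MX+(Es)_k-Q_k\big),\qquad Q_k(1)=SQ_k(0),\tag{10}$$
and define
$$s_k'=\sigma(Q_k/T)-\pi,\qquad Y=\pi+\frac1{wN}\sum_ks_k' .$$
Let $X'=\mu Y+(1-\mu)X^\circ$, where $\mu\in(0,1]$ is maximal subject to $X'\in\mathcal K$. Let $\tau'$ be the point of $[\tau_-,\tau_+]$ nearest to $\tau+\frac13-Y_1(0)$.

The map $(s,X,\tau)\mapsto(s',X',\tau')$ is continuous, since $X^\circ$ is interior to the convex set $\mathcal K$. For a fixed network and fixed rates, the paths in its image are bounded and share a Lipschitz constant. By Schauder's theorem it has a fixed point, which we now fix.

It suffices to prove that $X=Y$. In that case the input in (10) is $r_k(x)$, where $x_k=\pi+s_k$. Since $S$ commutes with $A$, $B$ and $\sigma$, the rule $Q_k(t+1)=SQ_k(t)$ extends $Q$ to a periodic solution of (QLD), with time measured in units of $\tau$. It is non-constant, because $X(1)=SX(0)$ and $X(0)\ne\pi$. By Lemma 6, $T\ge dw\alpha_-/(L\alpha_+)\ge T_R$ once $K$ is large in terms of $L$.

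**Step 2: only active agents matter.** Write
$$Q_k/T=\beta_kZ^{\lambda_k}+\xi_k,\qquad\beta_k=\frac{1-e^{-\lambda_k}}{\alpha_-\tau},$$
where $\xi_k$ is the response to $(Es)_k/T$. Every agent has $\beta_k\le\alpha_k/\alpha_-$, and active agents have $\beta_k\ge L/2$. As in (9),
$$|\xi_k(t)|\le\frac1T\int_0^1\lambda_ke^{-\lambda_kv}\,|(Es)_k(t-v)|\,dv .$$

Split the agents into at most $1+\log_2R$ groups of the form $\lambda\le\lambda_k<2\lambda$. Within a group, the kernel is at most $2\lambda e^{-\lambda v}$. At every time, $\sum_k|(Es)_k|\le N\|E\|$. Hence
$$\frac1{wN}\sum_k|\xi_k(t)|\le\frac{2(1+\log_2R)\|E\|}{wT}\le\frac1L,$$
by Lemma 6 and $\|E\|\le T_R$, for large $K$.

For inactive agents, $|\sigma(\beta_kZ^{\lambda_k})-\pi|\le C\min\{1,\alpha_k/\alpha_-\}$. Lemma 6 therefore gives
$$Y=\frac1{wN}\sum_{k\text{ active}}y_k+o(1),\qquad y_k=\sigma(\beta_kZ^{\lambda_k}).\tag{11}$$
In particular, all coordinates of $Y$ and $X$ are at least $-o(1)$. Note also that $X_0=\mu Y_0$, $X_2=\mu Y_2$ and $Y_2(1)=Y_1(0)$.

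**Step 3: one active agent.** With $Z=Z^{\lambda_k}$, put $D_k=Z_1-Z_0$ and $F_k=Z_2-Z_1$. By (8) and Lemma 7, $\dot D_k\ge c_0\lambda_k$ whenever $D_k\le c_0$. Also $D_k(1)=Z_0(0)-Z_2(0)\ge c_0$.

Let $t_k$ be the first time at which $D_k\ge c_0$. Then $D_k$ increases before $t_k$ and stays at least $c_0$ afterwards. Lemma 7 gives $Z_0-Z_2\ge c_0$ on $[0,t_k]$, and so $F_k(t_k)\le-2c_0$. Writing $\chi(v)=1/(1+e^{-v})$, we obtain
$$y_{k0}=\chi(-\beta_kD_k)+o(1),\qquad y_{k2}=\begin{cases}o(1),&t\le t_k,\\ \chi(\beta_kF_k)+o(1),&t\ge t_k.\end{cases}\tag{12}$$
It follows that
$$X_0(t')\le X_0(t)+o(1)\quad\text{for }t\le t'.\tag{13}$$

**Step 4: $Y_1(0)=1/3$.** Suppose first that $Y_1(0)<1/3$. Then $\tau=\tau_+$, so active agents have $\lambda_k\ge L$ and $t_k=o(1)$. On $[\frac12,1]$ we get $X_0=o(1)$, and hence $f_2(X)\ge a-o(1)$. By (8), $F_k(1)\ge a-o(1)$. Thus $Y_1(0)=Y_2(1)=1-o(1)$, a contradiction.

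Suppose next that $Y_1(0)>1/3$. Then $\tau=\tau_-$. All but a fraction $1/L$ of the active agents have $\lambda_k\le1/L$, and hence $Z^{\lambda_k}=Z^0+O(1/L)$. Put $\varepsilon=L^{-1/2}$. By (11), $Y_i(t)=o(1)$ whenever $Z_i^0(t)\le Z_j^0(t)-\varepsilon$ for some $j$.

Let $D=Z_1^0-Z_0^0$ and $F=Z_2^0-Z_1^0$. Since $Y_1(0)>1/3$, we have $F(1)=D(0)>-\varepsilon$. As $\dot D\ge2c_0$, it follows that $\int_0^1|X_0|=o(1)$. Let $t'$ be the first time at which $F\ge-\varepsilon$. Before $t'$ we have $X_2=o(1)$, so
$$F(1)\ge-\varepsilon+\int_{t'}^1\big(aX_1+bX_2-(a+b)X_0\big)\ge b\int_0^1X_2-o(1).$$
On the other hand, $Z^0(1)=SZ^0(0)$ gives $D(0)=F(1)$ and $D(1)=-D(0)-F(0)$. Therefore
$$3F(1)=\int_0^1\big(f_2(X)-f_1(X)\big)=a-b+3b\int_0^1X_2-3a\int_0^1X_0 .$$
The last two displays imply $b-a\le o(1)$, a contradiction.

**Step 5: $X=Y$.** By (12), $Y_2(0)=o(1)$. Step 4 and (13) then give $X_0\le\frac23+o(1)$ on $[0,1]$.

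Let $t_*$ be the first time at which $f_2(X)\ge-\varepsilon$, with $t_*=1$ if there is none. By (8), $F_k\le-\varepsilon$ on $[t_k,t_*]$. So (12) gives $X_2=o(1)$ on $[0,t_*]$. On this interval, $X$ is within $o(1)$ of the edge $x_2=0$ of $\mathcal P$.

If $t_*<1$, the formula for $f_2$ gives $X_0(t_*)\le q+o(1)$. By (13), throughout $[t_*,1]$ we have
$$X_0\le q+o(1),\qquad f_2(X)\ge(b-a)X_2-o(1).$$
Put $c_1=(b-a)/5$. On any subinterval where $X_2\ge\frac14$, we have $f_2(X)\ge c_1$. There each $\min\{F_k,c_1\}$ is nondecreasing by (8), so $X_2$ can fall by at most $o(1)$, by (11) and (12).

Consequently, once $X_2$ reaches $\frac13$ it cannot return to $\frac14$, and from then on $X_2(t)\le X_2(1)+o(1)$. Since $X_2(1)=\mu/3$, we conclude that $X_2\le\frac13+o(1)$ everywhere. So on $[t_*,1]$, the pair $(X_0,X_2)$ is within $o(1)$ of $[0,q]\times[0,\frac13]$, which lies in $\mathcal P$.

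Together with (13), this places $X$ in the interior of $\mathcal K$ for large $L$. If $\mu<1$, then $X$ would lie on the boundary. Hence $\mu=1$ and $X=Y$. ∎

### C.4 Proof of Corollary 1

Fix a network with $\|E\|\le C\sqrt d$, as in Lemma 3. For each $T$ in the stated range, the random ladder in the proof of Theorem 1 succeeds with positive probability. Circulant matrices have constant row sums, so this ladder works at every $T'\ge T$. This gives the upper bound.

For the lower bound, let $K_2$ be the constant of Theorem 2. If $K_2(1+\sqrt{\log R})\le\log(d/T)$, then $T_R\ge T\ge K\sqrt d\ge\|E\|$ for large $K$. Every rate vector of spread $R$ then has a non-constant periodic orbit at some exploration rate at least $T$. Therefore
$$\sqrt{\log R^*(T)}\ge\frac{\log(d/T)}{K_2}-1 .$$
Since $d/T\ge K$, the lower bound follows for large $K$. ∎
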